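# A short proof of deviation bounds for the norm of a random vector under exponential moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the moment generating function of a random vector $\xi$ obeys a Gaussian bound on a ball of radius $g$. Spokoiny (2023) showed that $\|Q\xi\|$ then satisfies the Gaussian deviation bound, with probability $3e^{-x}$ in place of $e^{-x}$, up to a critical level $x_c$. We prove this with the factor 2 and on a larger range of $x$. The proof uses the arithmetic–geometric mean inequality, two one-dimensional Gaussian integrals, and one application of Markov's inequality, which also gives the linear growth of the quantiles beyond $x_c$. Some accompanying estimates in that paper are false as stated: the lower estimates of the transition point, and the decay rate for small $g$. We give counterexamples and prove replacements.

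*AMS Subject Classification:* Primary 60E15. Secondary 62E17.

*Keywords:* quadratic forms, sub-exponential vectors, Gaussian quantiles, phase transition.

## 1 Introduction

For a standard normal vector $\xi$ and a matrix $Q$ with $B=QQ^\top$, the inequality of Laurent and Massart (2000) reads

$$
\mathbb P\Bigl(\|Q\xi\|^2\ge \operatorname{tr}B+2\sqrt{x\operatorname{tr}B^2}+2x\|B\|\Bigr)\le e^{-x},\qquad x>0. \tag{1.1}
$$

Hsu, Kakade and Zhang (2012) extended it to sub-Gaussian vectors by averaging $e^{\langle u,\xi\rangle}$ over a Gaussian vector $u$. That argument breaks down if $\mathbb Ee^{\langle u,\xi\rangle}$ is controlled only for $\|u\|\le g$, since a Gaussian $u$ is unbounded.

Spokoiny and Zhilova (2013) and Spokoiny (2023), cited below as [S23], restrict the Gaussian integral to the admissible set. This creates two further tasks. One has to bound from below the Gaussian measure of a shifted ellipsoid, which is done through the inequality between the median and the mean of a Gaussian quadratic form. One also has to treat large values of $\|Q\xi\|$ separately, which [S23] does by trimming and peeling. The outcome is the main theorem of [S23], its Theorem 2.1: bound (1.1) holds with $3e^{-x}$ for $x\le x_c$. Spokoiny (2026, Section B.7.3) records a revised bound with the factor 2 and a later transition level. Remark 2.1 recovers that level as well. Our comparison with this revision concerns its statement only, as its proof was not available to us.

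Dimension-free bounds for sub-exponential vectors were also obtained by Zhivotovskiy (2024, Proposition 3) through the variational principle, and by Bahmani (2025, Corollary 1) through Gaussian averages of power moments. Both lose a constant factor in the leading term.

The closest work in method is Liu, Power and Chen (2025). Following Altschuler and Talwar (2022), they average the moment generating function over the uniform law on a sphere, and they estimate the average by an inequality for ratios of Bessel functions. Their Lemma 2.1 gives the case $B=I$ of Lemma 2.4 below, even without the factor 2, and they note that the method applies to sub-exponential laws. Their bound involves the ambient dimension, not $\operatorname{tr}B$ and $\operatorname{tr}B^2$.

We also average over a sphere, but use the direction of $Q^\top\gamma$ for a standard normal $\gamma$. The argument of the moment generating function then never leaves the admissible ball, and neither of the two tasks above arises. The ingredient that appears to be new is the one-line inequality (2.9), which bounds this average without any knowledge of the law of the direction. The two Gaussian integrals are classical, and the choice of the parameter $\mu(x)$ is the usual one from the proof of (1.1).

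Section 2 states and proves the bounds. Section 3 contains the counterexamples. The two integrals are computed in Appendix A, so no external result is needed.

## 2 Deviation bounds under a local exponential moment condition

Throughout, $\xi$ is a centered random vector in $\mathbb R^d$ and $Q\colon\mathbb R^d\to\mathbb R^q$ is a nonzero linear map. The assumption is that of [S23].

**(g)** There are $g>0$ and a positive definite matrix $V$ with $V^2\ge\operatorname{Var}(\xi)$ such that

$$
\log\mathbb E\exp\langle u,V^{-1}\xi\rangle\le\|u\|^2/2\qquad\text{whenever }\|u\|\le g .
$$

### 2.1 Main results

Put $B=QV^2Q^\top$, $p=\operatorname{tr}B$, $v^2=\operatorname{tr}B^2$, $\lambda=\|B\|$, and for $x>0$

$$
z^2(x)=p+2v\sqrt x+2\lambda x,\qquad \mu(x)=\frac{2\lambda\sqrt x}{v+2\lambda\sqrt x}.
$$

Given $\rho\in(0,1]$, define $x_c$ as the root of

$$
\sqrt{\mu(x)\,p}+\rho^{-1/2}\mu(x)\,z(x)=g\sqrt\lambda . \tag{2.1}
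$$

The left side increases continuously from $0$ to $\infty$, so the root exists and is unique. This is equation (2.5) of [S23], namely $z^2=\rho\,(g\sqrt\lambda/\mu-\sqrt{p/\mu})^2$, with the bracket positive as required there. Write $z_c=z(x_c)$ and $\mu_c=\mu(x_c)$.

**Theorem 2.1.** *Assume (g) and fix $\rho\in(0,1]$. For every $0<x\le x_c$,*

$$
\mathbb P\bigl(\|Q\xi\|\ge z(x)\bigr)\le 2e^{-x}. \tag{2.2}
$$

*More generally, (2.2) holds whenever $\mu(x)z^2(x)\le\lambda g^2$. If $g\ge\sqrt{2p/\lambda}$, this covers all $x\le g^2/4$. For $\rho=1/2$,*

$$
x_c\le g^2/4,\qquad z_c\le g\sqrt{\lambda/2}+\sqrt p . \tag{2.3}
$$

Theorem 2.1 of [S23] asserts (2.2) for $x\le x_c$ and $\rho\le1/2$, with the factor 3. For $\rho=1/2$ it asserts (2.3) and the lower estimates

$$
x_c\ge\tfrac14\bigl(g-\sqrt{2p/\lambda}\bigr)_+^2,\qquad z_c\ge g\sqrt{\lambda/2}-(1-2^{-1/2})\sqrt p, \tag{2.4}
$$

the second one for $g>\sqrt{2p/\lambda}$. Both estimates in (2.4) can fail; see Example 3.1.

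Their role is to guarantee a long Gaussian zone, and this conclusion survives. They have content only for $g>\sqrt{2p/\lambda}$. In that case (2.2) holds all the way to $g^2/4$, and

$$
g\sqrt{\lambda/2}\le z(g^2/4)\le g\sqrt{\lambda/2}+\sqrt p .
$$

Thus every assertion of the original theorem becomes true if, in this case, $x_c$ is increased to $g^2/4$.

Beyond $z_c$ the tail is exponential.

**Theorem 2.2.** *Assume (g), fix $\rho\in(0,1]$, and put $\varkappa_c=\mu_cz_c/\lambda$. Then*

$$
\mathbb P\bigl(\|Q\xi\|\ge z_c+t\bigr)\le2e^{-x_c-\varkappa_ct},\qquad t\ge0, \tag{2.5}
$$

*and*

$$
\varkappa_c\ge\frac{\sqrt\rho\,g}{2\sqrt\lambda+\sqrt{\rho p}/g}. \tag{2.6}
$$

*In particular, if $g\ge\sqrt{p/\lambda}$, then $\varkappa_c\ge\varkappa:=\dfrac{\sqrt\rho\,g}{(2+\sqrt\rho)\sqrt\lambda}$.*

Theorem 2.2 of [S23] claims the rate $\varkappa$ for every $g$. Example 3.2 shows that this is impossible, and that the loss in (2.6) for small $g$ is necessary.

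Taking $t=(x-x_c)/\varkappa_c$ joins the two zones.

**Corollary 2.3.** *Under (g), for all $x>0$,*

$$
\mathbb P\Bigl(\|Q\xi\|\ge z(x\wedge x_c)+\varkappa_c^{-1}(x-x_c)_+\Bigr)\le2e^{-x}.
$$

*If $\rho=1/2$ and $g\ge\sqrt{p/\lambda}$, one may replace $\varkappa_c$ by $g/\{(\sqrt8+1)\sqrt\lambda\}$.*

### 2.2 Proof of Theorem 2.1

Replace $\xi$ by $V^{-1}\xi$ and $Q$ by $QV/\sqrt\lambda$. This divides $\|Q\xi\|^2$, $p$, $v$ and $z^2(x)$ by $\lambda$, and leaves $\mu(x)$ and $x_c$ unchanged. So from now on $V=I$, $B=QQ^\top$ and $\lambda=1$. Then $v^2\le p$, and hence $z(x)\le\sqrt p+\sqrt{2x}$.

Let $\gamma\sim\mathcal N(0,I_q)$ be independent of $\xi$. By Lemma A.2, for $0<\mu<1$,

$$
L(\mu):=\log\mathbb Ee^{\mu\|Q^\top\gamma\|^2/2}\le\frac{\mu p}2+\frac{\mu^2v^2}{4(1-\mu)}. \tag{2.7}
$$

**Lemma 2.4.** *For $0<s\le g$ and $0<\mu<1$,*

$$
\mathbb E\exp\bigl(s\sqrt\mu\,\|Q\xi\|\bigr)\le2\exp\bigl\{s^2/2+L(\mu)\bigr\}. \tag{2.8}
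$$

*Proof.* Write $\sqrt\mu\,Q^\top\gamma=R\theta$ with $R>0$ and $\|\theta\|=1$, which is possible almost surely. Fix a value of $\xi$ with $Q\xi\ne0$, and put

$$
k=s\sqrt\mu\,\|Q\xi\|,\qquad \eta=\frac{|\langle\gamma,Q\xi\rangle|}{\|Q\xi\|}.
$$

Then $\eta$ is the modulus of a standard normal variable, and $s|\langle\theta,\xi\rangle|=k\eta/R$. The arithmetic–geometric mean inequality, used twice, gives

$$
\frac{k\eta}R+\frac{R^2}2+\frac{k^2}{2\eta^2}\ \ge\ \frac{k\eta}R+\frac{kR}\eta\ \ge\ 2k. \tag{2.9}
$$

Since $\mathbb E_\gamma e^{-k^2/(2\eta^2)}=e^{-k}$ by Lemma A.1, it follows that

$$
\mathbb E_\gamma\,e^{s|\langle\theta,\xi\rangle|+R^2/2}\ \ge\ \mathbb E_\gamma\,e^{2k-k^2/(2\eta^2)}=e^{k}=e^{s\sqrt\mu\|Q\xi\|}.
$$

The inequality between the outer terms is trivial if $Q\xi=0$. Now integrate over $\xi$ and exchange the expectations. For each fixed $\gamma$, condition (g) at $u=\pm s\theta$ gives $\mathbb E_\xi e^{s|\langle\theta,\xi\rangle|}\le2e^{s^2/2}$. Finally, $\mathbb E_\gamma e^{R^2/2}=e^{L(\mu)}$. ∎

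Fix $x>0$ and write $\mu=\mu(x)$, $z=z(x)$. The definition of $\mu$ gives $\mu/(1-\mu)=2\sqrt x/v$ and $\mu(v\sqrt x+2x)=2x$. So (2.7) becomes

$$
0\le 2L(\mu)\le\mu(p+v\sqrt x)=\mu z^2-2x. \tag{2.10}
$$

If $\mu z^2\le g^2$, we may take $s=\sqrt\mu\,z$ in (2.8), which yields

$$
\mathbb Ee^{\mu z\|Q\xi\|}\le2e^{\mu z^2/2+L(\mu)}\le2e^{\mu z^2-x}. \tag{2.11}
$$

By Markov's inequality,

$$
\mathbb P\bigl(\|Q\xi\|\ge z+t\bigr)\le2e^{-x-\mu zt},\qquad t\ge0. \tag{2.12}
$$

At $t=0$ this is (2.2). Every $x\le x_c$ satisfies $\mu z^2\le g^2$, because $\sqrt{2x}\le\sqrt\mu\,z$ by (2.10), and therefore by (2.1)

$$
\sqrt\mu\,z\le\sqrt\mu\,\bigl(\sqrt p+\sqrt{2x}\bigr)\le\sqrt{\mu p}+\mu z\le g .
$$

This proves the deviation bound.

It remains to check the statements involving $g^2/4$. Let $g^2\ge2p$ and $x=g^2/4$. Then $p\le2x$, and (2.10) gives

$$
\mu z^2\le2x+\mu(2x+v\sqrt x)=4x=g^2 .
$$

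As $\mu(x)z^2(x)$ is increasing, all smaller $x$ are covered too.

For (2.3), note that $p\ge v^2$ implies $2z^2\ge(v+2\sqrt x)^2$ for every $x$, that is, $\sqrt2\,\mu z\ge2\sqrt x$. With $\rho=1/2$, equation (2.1) then gives $2\sqrt{x_c}\le g$. Hence $z_c\le\sqrt p+\sqrt{2x_c}\le\sqrt p+g/\sqrt2$. ∎

**Remark 2.1.** In the present normalization, the transition level in Spokoiny (2026, Section B.7.3) solves $\mu p+\mu^2z^2=g^2$. Lemma 2.4 gives (2.12) up to this level too. Only the case $\mu p+\mu^2z^2\le g^2<\mu z^2$ needs an argument. Put

$$
s^2=\mu p+\mu^2z^2,\qquad \nu=\frac{\mu z^2}{p+\mu z^2}.
$$

Then $s\le g$, $s\sqrt\nu=\mu z$ and $\mu<\nu<1$. By the formula for $L$ in Lemma A.2, we have $2L'\le p/(1-\nu)=p+\mu z^2$ on $[\mu,\nu]$. Hence $2L(\nu)-2L(\mu)\le\mu z^2-s^2$, and (2.8) for the pair $(s,\nu)$ implies (2.11).

### 2.3 Proof of Theorem 2.2

Keep the normalization $\lambda=1$. Bound (2.5) is (2.12) at $x=x_c$. Since $z_c\ge\sqrt p$, we have $\mu_cp\le\varkappa_c\sqrt p$. So (2.1) gives

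$$
g\le\bigl(\varkappa_c\sqrt p\bigr)^{1/2}+\frac{\varkappa_c}{\sqrt\rho}\le\frac g2+\frac{\varkappa_c\sqrt p}{2g}+\frac{\varkappa_c}{\sqrt\rho}.
$$

Solving for $\varkappa_c$ gives (2.6). ∎

## 3 Counterexamples to the accompanying estimates

This section explains why Theorems 2.1 and 2.2 differ from their counterparts in [S23]. It is not used in the proofs. In both examples $\rho=1/2$, $V=I$ and $\lambda=1$.

**Example 3.1 (the lower estimates (2.4)).** Let $\xi$ be standard normal and $Q=B^{1/2}$, where $B$ has one eigenvalue $1$ and $3\cdot133^2$ eigenvalues $1/133$. Then $p=400$ and $v=2$.

Take $g=40>\sqrt{2p}$. The bracket $g/\mu-\sqrt{p/\mu}$ is positive for all $\mu\in(0,1)$, so the squared form of (2.1) has no other root. At $x=16$ we have $\mu=4/5$ and $z^2=448$, and the left side of (2.1) equals

$$
\sqrt{320}+\tfrac45\sqrt{896}>41>g .
$$

Thus $x_c<16$ and $z_c<\sqrt{448}<22$, whereas (2.4) would give $x_c>34$ and $z_c>22$. The derivation of (2.4) in [S23] replaces $v$ by $\sqrt p$ in $\mu(x)$, which moves the root.

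**Example 3.2 (the rate for small $g$).** Let $Q=I_d$, so that $p=d$. Put $\xi=\sqrt2\,\beta\varepsilon$, where $\varepsilon$ is uniform on $\{-1,1\}^d$ and $\beta$ is an independent Bernoulli variable with mean $a=(1+e^{g^2/2})^{-1}$. Then $\operatorname{Var}(\xi)=2aI_d\le I_d$. For $\|u\|\le g$,

$$
\mathbb Ee^{\langle u,\xi\rangle}\le1+a\bigl(e^{\|u\|^2}-1\bigr)=1+a\bigl(e^{\|u\|^2/2}+1\bigr)\bigl(e^{\|u\|^2/2}-1\bigr)\le e^{\|u\|^2/2},
$$

so (g) holds.

Let $g\le\sqrt d/2$. By (2.3), $z_c+\sqrt d/20<\sqrt{2d}$, while $\|\xi\|=\sqrt{2d}$ with probability $a\ge e^{-g^2/2}/2$. A bound $\mathbb P(\|\xi\|>z_c+t)\le3e^{-x_c-rt}$ for all $t\ge0$ therefore forces

$$
r\le\frac{10g^2+20\log6}{\sqrt d}.
$$

For fixed $g$ and large $d$, this excludes the rate $r=g/(\sqrt8+1)$ of Theorem 2.2 and Corollary 2.3 in [S23]. For $1\le g\le\sqrt p/2$, it shows that the order $g^2/\sqrt p$ given by (2.6) cannot be improved.

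## A Two Gaussian integrals

The first identity is the Laplace transform of the Lévy distribution. The proof is the classical Cauchy–Schlömilch substitution.

**Lemma A.1.** *If $\zeta$ is standard normal and $k>0$, then $\mathbb Ee^{-k^2/(2\zeta^2)}=e^{-k}$.*

*Proof.* The expectation equals $\sqrt{2/\pi}\,e^{-k}J$, where $J=\int_0^\infty e^{-(r-k/r)^2/2}\,dr$. The substitution $r\mapsto k/r$ shows that inserting the factor $k/r^2$ does not change $J$. Hence, with $w=r-k/r$,

$$
2J=\int_0^\infty\Bigl(1+\frac k{r^2}\Bigr)e^{-(r-k/r)^2/2}\,dr=\int_{-\infty}^\infty e^{-w^2/2}\,dw=\sqrt{2\pi}.\qquad∎
$$

**Lemma A.2.** *Let $B$ be symmetric with eigenvalues $\lambda_j\in[0,1]$, and let $\gamma$ be a standard normal vector. For $0<\mu<1$,*

$$
\log\mathbb Ee^{\mu\langle B\gamma,\gamma\rangle/2}=-\frac12\sum_j\log(1-\mu\lambda_j)\le\frac{\mu\operatorname{tr}B}2+\frac{\mu^2\operatorname{tr}B^2}{4(1-\mu)}.
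$$

*Proof.* Diagonalize $B$. For $b=\mu\lambda_j\in[0,\mu]$ and a standard normal $\zeta$, we have $\mathbb Ee^{b\zeta^2/2}=(1-b)^{-1/2}$ and

$$
-\log(1-b)=\sum_{n\ge1}\frac{b^n}n\le b+\frac{b^2}{2(1-\mu)}.
$$

Sum over $j$. ∎
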